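\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\strat}{\mathbf{q}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Asymptotic Minimax Regret of Proper Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax regret of sequential forecasting on a finite alphabet under smooth strictly proper scoring rules. For an open and dense set of such rules it equals $\frac c2(\ln n-\ln\ln n)$ plus an explicit constant plus $o(1)$. Here $c$ is the largest value of a variance ratio which Gr\"unwald and de Rooij found in the redundancy of misspecified plug-in codes. The constant is a Belavkin--Staszewski relative entropy between two matrices. If the data are i.i.d., it becomes the measured relative entropy, which is strictly smaller unless the matrices commute. If the horizon $n$ is unknown, the regret increases by $\gamma\ln\ln\ln n$, and we identify $\gamma$ exactly.
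\end{abstract}

\section{Introduction}

A forecaster announces a distribution for each of $n$ successive outcomes and is charged according to a scoring rule. Its \emph{regret} is its total loss minus that of the best constant forecast in hindsight. For log loss on $k+1$ outcomes, the minimax regret is $\frac k2\ln n$ plus a known constant plus $o(1)$, both for i.i.d.\ sources and for individual sequences \cite{XB97,XB00}. Among the open problems in their survey, Merhav and Feder \cite{MF98} ask for a parallel theory for general loss functions, with sharper lower bounds in both settings. Since then, games with \emph{quadratic} loss have been solved exactly \cite{TW00,KMB14}. For other smooth scoring rules we know of no result that goes beyond the leading term.

We solve this problem up to $o(1)$, in both settings, for all smooth strictly proper scoring rules that satisfy a generic nondegeneracy condition. The starting point is an idea of Gr\"unwald and de Rooij \cite{GR05}. They showed that the redundancy of a plug-in code is governed by the product of a \emph{curvature}, which comes from the model, and a \emph{variance}, which comes from the data. If the model is wrong, the two do not cancel. The same happens when the model is right but the loss is not log loss. We regard this product as a function of the source, and show that the minimax regret can be read off from the shape of that function at its maximum.

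\paragraph{Relevance}
Three consequences are taken up in Section~\ref{sec:consequences}.
\begin{description}
\item[1. Design of forecasters] Plug-in rules with a fixed amount of fake initial data miss the optimum by an amount of order $\ln\ln n$. The right amount of fake data is of order $\ln n$.
\item[2. Sources and sequences] Individual sequences can be harder than i.i.d.\ sources by a nonvanishing amount, and we say exactly when.
\item[3. The horizon] Not knowing $n$ has an unbounded price, even for square loss.
\end{description}

\paragraph{Contents}
Sections~\ref{sec:informal} and~\ref{sec:formal} present the main result, first informally and then formally. Section~\ref{sec:iid} treats i.i.d.\ data. Section~\ref{sec:variations} treats unknown horizons, exponential families and the nondegeneracy condition, and Section~\ref{sec:consequences} discusses consequences. The main theorem is proved in Section~\ref{sec:proof}, using lemmas from Section~\ref{sec:blocks}. The other two theorems are proved in Sections~\ref{sec:proofiid} and~\ref{sec:proofhorizon}.

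\section{Main Result, Informally}\label{sec:informal}

Let $-F(p)$ be the least expected loss that can be achieved when the outcome has distribution $p$. Let $H(p)$ be the Hessian of $F$ and let $V(p)$ be the covariance matrix of the outcome. On i.i.d.\ data from $p$, the plug-in forecaster has redundancy $\frac12C(p)\ln n+O(1)$, where
\begin{equation}\label{eq:C}
C(p):=\tr\bigl(H(p)V(p)\bigr).
\end{equation}
For log loss relative to a one-parameter exponential family, $H$ is the inverse of the model variance. Then $C$ is the variance ratio of \cite{GR05}, and we use that name in general.

For ordinary log loss, $H=V^{-1}$ and $C$ is identically $k$, so all sources are about equally hard. For a smooth scoring rule, $C$ vanishes at the degenerate distributions, and typically attains its maximum $c$ at a single point $p^*$. An adversary who strays a distance $u$ from $p^*$ gives up regret of order $u^2\ln n$. It must therefore stay within about $(\ln n)^{-1/2}$ of $p^*$. To the forecaster, this knowledge is worth about $\ln n$ observations. So we expect a regret of about
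\[
\sum_{t<n}\frac{c}{2(t+\ln n)}\approx\frac c2(\ln n-\ln\ln n).
\]
Our main theorem confirms this and supplies the constant term.

\begin{example}\label{ex:poisson}
Suppose that counts are known to lie in $\{1,\ldots,9\}$ and must be predicted, under log loss, by Poisson distributions. A source with mean $\mu$ has variance at most $(\mu-1)(9-\mu)$, whereas the model has variance $\mu$. The ratio is largest at $\mu=3$, where it equals $4$. Our results show that the minimax regret is $2\ln n-2\ln\ln n+o(1)$. A forecaster that does not know $n$ must, for infinitely many $n$, pay a further $(4-o(1))\ln\ln\ln n$, and the factor $4$ is sharp.
\end{example}

\paragraph{Related Work}
The closest results concern quadratic loss. Takimoto and Warmuth \cite{TW00} found the value $\frac12(\ln n-\ln\ln n)+o(1)$ for Gaussian density estimation on the unit ball. They also showed that the standard plug-in rules miss the $\ln\ln n$ term. Koolen, Malek and Bartlett \cite{KMB14} solved Brier and Mahalanobis games. These solutions rest on the fact that backward induction preserves quadratic functions, which is of no help for other losses.

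For more general losses, logarithmic upper bounds appear in \cite{MF93,AABR09}, and for exponential families in \cite{AW01,TW00b,KG11}. Yamanishi \cite{Yam99} obtained upper and lower bounds for a class of general losses that agree up to $o(\ln n)$. Recent work on proper losses \cite{LSS24,FLMS26,Ucal26} concerns the order of growth of the regret. None of these results determines the terms below $\ln n$.

Besides the idea of \cite{GR05}, we borrow minimax duality in the form used by Abernethy et al.\ \cite{AABR09}, the weighted van Trees argument of Gill and Levit \cite{GL95}, Vovk's exponential aggregation \cite{Vovk90}, and the mixing over scales familiar from laws of the iterated logarithm \cite{Rob70}. We prove the versions that we need.

\section{Main Result, Formally}\label{sec:formal}

\paragraph{Notational Conventions}
We represent the $k+1$ outcomes by a set $\mathcal X$ of affinely independent points in $\reals^k$, with convex hull $\Delta$. A distribution on $\mathcal X$ is identified with its mean $p\in\Delta$. We write $E_p$ for expectation when $X,X_1,X_2,\ldots$ are i.i.d.\ with that distribution, and $V(p)$ for the covariance matrix of $X$. The sum of the first $t$ outcomes is $S_t$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line. Like the constants in $O(\cdot)$, they never depend on $n$, $t$, the data, or the points $p,q\in\Delta$.

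\begin{definition}[Smooth scoring rule]
Let $F$ be four times continuously differentiable on a neighborhood of $\Delta$, with Hessian $H$ positive definite on $\Delta$. The associated \emph{smooth scoring rule} charges the forecast $q\in\Delta$, on outcome $x$, the loss
\[
\ell(q,x)=-F(q)-\nabla F(q)\cdot(x-q).
\]
\end{definition}
This is Savage's representation \cite{Sav71} of strictly proper scoring rules. In terms of the Bregman divergence $D(p,q):=F(p)-F(q)-\nabla F(q)\cdot(p-q)$, we have $E_p\ell(q,X)=-F(p)+D(p,q)$. In particular, the best constant forecast has total loss $-nF(S_n/n)$.

\begin{definition}[Minimax regret]
A \emph{strategy} $\strat$ assigns a forecast $q_t\in\Delta$ to every finite sequence $x_1,\ldots,x_t$. We set
\[
R_n(\strat):=\max_{x_1,\ldots,x_n}\Bigl[\,\sum_{t=0}^{n-1}\ell(q_t,x_{t+1})+nF(S_n/n)\Bigr],
\qquad R_n:=\inf_{\strat}R_n(\strat).
\]
\end{definition}

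\paragraph{Standard Coordinates}
Let $p^*$ maximize the function $C$ of \eqref{eq:C} over $\Delta$, and let $c:=C(p^*)$. Neither $C$ nor the regret is affected by an affine change of coordinates, or by adding an affine function to $F$. We may therefore assume that
\[
p^*=0,\qquad F(0)=0,\qquad \nabla F(0)=0,\qquad H(0)=I.
\]
Let $T$ be the linear span of the outcomes that have positive probability under $p^*$. Since $C$ is zero at the vertices and positive elsewhere, $T\ne\{0\}$. The matrix $V(0)$ vanishes on $T^\perp$. Its restriction to $T$ is positive definite with trace $c$, and we call it $V_*$. Finally, $G$ is the symmetric operator on $T$ given by restricting the quadratic form $-\frac12\nabla^2C(0)$ to $T$.

\begin{theorem}[Main result]\label{thm:main}
For every smooth scoring rule that satisfies Condition~\ref{cond} below,
\[
R_n=\frac c2\ln\frac n{\ln n}-\frac12\tr(V_*\ln G)+o(1).
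\]
\end{theorem}

\begin{condition}\label{cond}
The maximum of $C$ is nondegenerate, in the following sense:
\begin{itemize}
\item $p^*$ is the only maximizer of $C$ on $\Delta$;
\item $G$ is positive definite;
\item $\nabla C(p^*)\cdot(x-p^*)<0$ for every outcome $x$ that has probability zero under $p^*$.
\end{itemize}
\end{condition}

The condition holds on an open and dense set of smooth scoring rules (Proposition~\ref{prop:generic}). Figure~\ref{fig} lists some instances. For the spherical score, write $p$ as a probability vector, so that $F(p)=|p|$ and $C(p)=(1-\sum_ip_i^3/|p|^2)/|p|$. By Cauchy--Schwarz, $C(p)\le(1-|p|^2)/|p|$, with equality at the uniform distribution, which is therefore the only maximizer.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & $c$ & $g$\\ \hline
Brier score, $d$ outcomes & $2(d-1)/d$ & $1$\\
Spherical score, $d$ outcomes & $(d-1)/\sqrt d$ & $(d+3)/2$\\
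Normal family (variance $1$), data in $[a,b]$ & $(b-a)^2/4$ & $1$\\
Poisson family, data in $[a,b]$, $a>0$ & $(\sqrt b-\sqrt a)^2$ & $1$\\
Exponential distributions, data in $[a,b]$, $a>0$ & $(b-a)^2/(4ab)$ & $(a+b)^2/(4ab)$\\ \hline
\end{tabular}
\caption{In these cases $G=gI$, so that $R_n=\frac c2\ln\frac{n}{g\ln n}+o(1)$. The first and third rows are the known quadratic cases. The last three rows use Section~\ref{sec:expfam}.}\label{fig}
\end{figure}

\paragraph{Brief Proof Sketch}
Suppose that after $t$ rounds the average outcome is $p$. If the adversary stays near $p$, it can expect a further regret of $\frac12C(p)\ln(n/t)$. This is less than it could get at $p^*$ by $\frac12(c-C(p))\ln(n/t)$. We use this shortfall as a regularizer. Near $p^*$ it acts like $G\ln n$ fake observations at $p^*$, so that round $t$ costs about $\frac12\tr\bigl(V_*(tI+G\ln n)^{-1}\bigr)$. Summing over $t$ gives the theorem.

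Two difficulties remain. First, the shortfall need not be convex. We bound it from both sides by convex functions with nearly the right Hessian at $p^*$. Second, the rounds with $t$ of order $\ln n$ contribute to the constant term, and in those rounds the data may be far from $p^*$. A small perturbation of the regularizer's weight absorbs the resulting errors. One sign of the perturbation gives the upper bound and the other gives the lower bound.

\section{Sources vs.\ Individual Sequences}\label{sec:iid}

If the data are i.i.d.\ with mean $p$, the \emph{redundancy} of a strategy is $\sum_{t<n}E_pD(p,q_t)$, its expected loss in excess of that of the forecast $p$. Let $\bar R_n$ be the minimax redundancy and $\hat R_n$ the minimax expected regret. In both cases the maximum is over $p\in\Delta$. Clearly $\bar R_n\le\hat R_n\le R_n$.

\begin{theorem}\label{thm:iid}
Assume Condition~\ref{cond}. Let $\Gamma:=V_*^{1/2}GV_*^{1/2}$ and
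\begin{equation}\label{eq:beta}
\beta:=\max_{\Omega}\ \bigl[\tr(V_*\ln\Omega)-\tr(\Gamma\Omega)+c\bigr],
\end{equation}
where $\Omega$ ranges over the positive definite operators on $T$. Then
\[
\hat R_n=\frac c2\ln\frac n{\ln n}+\frac\beta2+o(1),\qquad \bar R_n=\hat R_n-\frac c2+o(1).
\]
\end{theorem}

The two constants are familiar from quantum information theory. Put $\rho=V_*/c$ and $\sigma=\Gamma/c$, so that $\tr\rho=1$. Then
\[
-\tr(V_*\ln G)=c\,\tr\bigl(\rho\ln(\rho^{1/2}\sigma^{-1}\rho^{1/2})\bigr),
\]
which is $c$ times the Belavkin--Staszewski relative entropy \cite{BS82}. By the variational formula in \cite[Lemma~1]{BFT17}, $\beta$ is $c$ times the measured relative entropy of $\rho$ and $\sigma$. The former entropy is at least $\tr\rho(\ln\rho-\ln\sigma)$ \cite{HP91}. The latter is at most $\tr\rho(\ln\rho-\ln\sigma)$, with equality if and only if $\rho$ and $\sigma$ commute \cite[Proposition~5]{BFT17}. In the commuting case all three agree. Hence
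\begin{equation}\label{eq:commute}
R_n-\hat R_n\to0\quad\text{if and only if}\quad V_*G=GV_*.
\end{equation}

\begin{example}\label{ex:noncommuting}
Take the outcomes $(1,0)$ and $(-\frac35,\pm\frac45)$. Let $u=(1,1)/\sqrt2$ and $F(p)=\frac12|p|^2+\frac1{24}(u\cdot p)^4$. Then
\[
C(p)=1-|p|^2+\tfrac12(u\cdot p)^2\,u^\top V(p)u\le1-\tfrac12|p|^2.
\]
So $p^*=0$, $V_*=\operatorname{diag}(\frac35,\frac25)$ and $G=I-\frac14uu^\top$. These matrices do not commute.
\end{example}

\section{Variations of the Game}\label{sec:variations}

\subsection{Forecasting without a Horizon}

The strategies behind Theorem~\ref{thm:main} depend on $n$. A single strategy can retain the $\ln\ln n$ term for all $n$, but it cannot stay within a constant of $R_n$.

\begin{theorem}\label{thm:horizon}
Assume Condition~\ref{cond}, and let $\gamma$ be the largest eigenvalue of $V_*$. Then
\[
\inf_{\strat}\ \limsup_{n\to\infty}\ \frac{R_n(\strat)-R_n}{\ln\ln\ln n}=\gamma.
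\]
\end{theorem}
For two outcomes, $\gamma=c$. For the Brier score on $d$ outcomes, $\gamma=2/d$.

\subsection{Exponential Families}\label{sec:expfam}

Consider on-line density estimation as in \cite{AW01,TW00b}. The forecaster must predict with a member $M_\mu$ of a regular one-parameter exponential family, indexed by its mean, and suffers log loss. Suppose that the sufficient statistic $x$ is confined to a set with minimum $a$ and maximum $b>a$, both in the mean value parameter space. Up to a term that does not depend on $\mu$, the loss is $\ell(\mu,x)$ with $F''(\mu)=1/\var_{M_\mu}X$. Forecasts outside $[a,b]$ are dominated by the nearest endpoint.

Theorems~\ref{thm:main} and~\ref{thm:horizon} hold for this game, with
\[
C(\mu)=\frac{(\mu-a)(b-\mu)}{\var_{M_\mu}X}.
\]
For the lower bounds, let the adversary use only $a$ and $b$. The upper bounds are proved below by bounding $\ell(q_t,x)+U_{t+1}(S+x)$ for $x\in\{a,b\}$ and \emph{all} real $S\in[ta,tb]$, where $U_{t+1}$ is a convex function. That expression is convex in $x$, so the same bounds hold for all $x\in[a,b]$.

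\subsection{The Role of Condition~\ref{cond}}

\begin{proposition}\label{prop:generic}
The functions $F$ that satisfy Condition~\ref{cond} form an open and dense subset of the smooth scoring rules, in the $C^4(\Delta)$ norm. For every smooth scoring rule, $\bar R_n$, $\hat R_n$ and $R_n$ all equal $(\frac c2+o(1))\ln n$.
\end{proposition}

\begin{proof}
A small $C^4$ perturbation of $F$ is a small $C^2$ perturbation of $C$. Under Condition~\ref{cond}, the new maximizers lie near $p^*$ by the first item. They lie in the same face as $p^*$ by the third item. By the second item there is only one, and it is nondegenerate. This proves openness.

For density, consider the linear map $\varphi\mapsto\tr(V\nabla^2\varphi)$ on polynomials of degree at most $s$, where $s\ge1$. Since $V(p)+pp^\top$ is affine in $p$, the map multiplies the leading homogeneous part of a polynomial of degree $i$ by $-i(i-1)$. Its kernel thus consists of the affine functions and has dimension $k+1$. Every polynomial in its image vanishes on the $k+1$ points of $\mathcal X$. By counting dimensions, every polynomial of degree at most $s$ that vanishes on $\mathcal X$ is in the image.

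Now let $p^*$ be any maximizer of $C$, and let $\nu(p)$ be the mass that $p$ puts outside the support of $p^*$. Put $g_0(p)=K-|p-p^*|^2-\nu(p)$, with $K$ so large that $g_0\ge0$ on $\Delta$. For $x\in\mathcal X$, choose a polynomial $h_x$ that equals $1$ at $x$ and vanishes at $p^*$ and at the other outcomes. Then $g_0-\sum_xg_0(x)h_x^2$ vanishes on $\mathcal X$, so it is the image of some $\varphi$. It also has a nondegenerate maximum at $p^*$. Hence $F+\eps\varphi$ satisfies Condition~\ref{cond} for all small $\eps>0$.

Finally, Lemmas~\ref{lem:dual}(a) and~\ref{lem:drift}(c) give $R_n\le\frac c2\ln n+O(1)$. Under a Dirichlet prior on $p$, the expected redundancy is minimized by the posterior mean, which is a plug-in rule as in Lemma~\ref{lem:plugin}. So $\bar R_n\ge\frac12E[C(p)]\ln n-O(1)$, and $E[C(p)]$ can be made arbitrarily close to $c$.
\end{proof}

\section{Consequences}\label{sec:consequences}

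\paragraph{Practical Significance}
The plug-in rule of \cite{GR05} adds $n_0$ copies of a fake outcome $x_0$ to the data. By Lemma~\ref{lem:plugin}, its worst-case regret is at least $\frac c2\ln n-O(1)$ for every fixed $x_0$ and $n_0$. The optimal strategies instead put the fake data at the source with the largest variance ratio, with a matrix-valued weight of order $\ln n$. The strategy of Section~\ref{sec:proof} needs no backward induction. Each of its forecasts is found by solving $k+2$ convex problems in $k$ variables.

\paragraph{Theoretical Significance}
Under log loss, the minimax expected regret and the minimax regret agree up to $o(1)$ \cite{XB97,XB00}. By \eqref{eq:commute}, they also agree for quadratic losses, where $G=I$, and for all rules on two outcomes that satisfy Condition~\ref{cond}. Example~\ref{ex:noncommuting} shows that agreement can fail as soon as there are three outcomes. Similarly, under log loss the Krichevsky--Trofimov rule \cite{KT81} is within $O(1)$ of minimax for all $n$ at once. Theorem~\ref{thm:horizon} shows that for a generic smooth scoring rule no strategy has this property.

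\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Preliminaries}
The following conventions are used in all remaining sections. We write
\[
L:=\ln n,\qquad \tau:=t+L,
\]
and we take $n$ large. Note that $\sum_{t\ge0}\tau^{-2}=O(1/L)$.

We may assume that $F$ is defined on all of $\reals^k$, with $\kappa I\preceq H\preceq KI$. To see this, choose finitely many closed balls $B(z_i,r_i)\supset\Delta$ whose intersection lies in the open set where $H$ is defined and positive definite. Multiply $F$ by a smooth cutoff, compactly supported in that set, that equals $1$ near the intersection. Then add a large multiple of $\sum_ih(|p-z_i|-r_i)$, where $h$ is smooth, $h=0$ on $(-\infty,0]$, $h''>0$ on $(0,\infty)$, and $h''=1$ on $[1,\infty)$.

Consequently $D(p,q)\ge\kappa|p-q|^2$. The convex conjugate $F^*$ is $C^4$, its gradient is the inverse of $\nabla F$, and $F^*(\theta)\ge\kappa|\theta|^2$ with $F^*(0)=0$.

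In lower bounds we may assume that $T=\reals^k$, that is, that $0$ is interior to $\Delta$. Indeed, if the adversary keeps to the support of $p^*$, then by Lemma~\ref{lem:dual}(c) the forecaster may as well keep to the corresponding face. The game on that face has the same $c$, $V_*$ and $G$.

For upper bounds, let $\bar G$ equal $G$ on $T$ and $I$ on $T^\perp$. For every $\eps>0$,
\begin{equation}\label{eq:local}
c-C(p)\ge(1-\eps)\,p^\top\bar Gp\qquad\text{for all $p\in\Delta$ close enough to $0$.}
\end{equation}
To check this, let $p'$ be the component of $p$ in $T^\perp$. The gradient $\nabla C(0)$ is orthogonal to $T$, so Condition~\ref{cond} gives $\nabla C(0)\cdot p\le-\kappa|p'|$ on $\Delta$. By Taylor's theorem, $c-C(p)\ge p^\top\bar Gp+(\kappa-O(|p|))|p'|-o(|p|^2)$, which gives \eqref{eq:local}.

\paragraph{The Potential}
Fix a sign $\pm$. Define weights by $w_t=0$ for $t\ge n$ and
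\[
w_t-w_{t+1}=\frac1{2\tau}\pm\frac{L^{3/2}}{\tau^2}\qquad(0\le t<n).
\]
Then
\begin{equation}\label{eq:weights}
2w_t=L-\ln\tau+O(\sqrt L)\quad(t\le n),\qquad 0\le w_t\le L,\qquad t+w_t\ge\tau/3.
\end{equation}
For the minus sign, $w_t\ge0$ holds because the sequence starts at a positive value, increases, and then decreases to $0$.

A \emph{regularizer} is a $C^3$ function $\psi:\reals^k\to[0,\infty)$, not depending on $n$, with $\psi(0)=0$ and a positive definite Hessian everywhere. We write $Q:=\frac12\nabla^2\psi(0)$. For $S\in t\Delta$ define
\begin{equation}\label{eq:U}
U_t(S):=\max_{\theta\in\reals^k}\bigl[\theta\cdot S-tF^*(\theta)-w_t\psi(\theta)\bigr].
\end{equation}
Thus $U_0(0)=0$, and $U_t(S)=tF(S/t)$ for $t\ge n$. From now on $\theta$ denotes the maximizer, and $m:=\nabla F^*(\theta)$. They satisfy
\begin{equation}\label{eq:stationary}
S=tm+w_t\nabla\psi(\theta).
\end{equation}
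The \emph{drift} of this or any other sequence of functions $U_t$ on $t\Delta$ is
\[
\Lambda_t(S,q):=E_qU_{t+1}(S+X)-U_t(S)-F(q),\qquad q\in\Delta.
\]
Put
\[
\alpha_t:=\tfrac12\tr\bigl((tI+2w_tQ)^{-1}V(0)\bigr),\qquad s(q):=C(q)+\psi(\nabla F(q))-c.
\]
Lemma~\ref{lem:drift} shows that $\theta$ is bounded and that, for $t<n$,
\begin{equation}\label{eq:drift}
\Lambda_t(S,q)=\alpha_t-D(q,m)+\frac{s(q)}{2\tau}\pm\frac{L^{3/2}\psi(\theta)}{\tau^2}
+O\Bigl(\frac{1+L|\theta|}{\tau^2}+\frac{|q-m|}{\tau}\Bigr).
\end{equation}
Since $\theta$ is bounded, $\psi(\theta)\ge\kappa|\theta|^2$. Completing the square, we get for any fixed $K$ and $\eps>0$
\begin{equation}\label{eq:absorb}
KL|\theta|-L^{3/2}\psi(\theta)\le O(\sqrt L),\qquad K|q-m|/\tau-\eps D(q,m)\le O(\tau^{-2}).
\end{equation}
Lemma~\ref{lem:sums}, applied to the eigenvalues of $Q$, gives
\begin{equation}\label{eq:sumalpha}
\sum_{t<n}\alpha_t=\frac c2\ln\frac nL-\frac12\tr\bigl(V(0)\ln Q\bigr)+o(1).
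\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eps\in(0,\frac12)$.

\emph{Upper bound.} Take the minus sign, $Q=(1-\eps)\bar G$, and
\[
\psi(\theta)=2\nu^2\Bigl(\sqrt{1+\theta^\top Q\theta/\nu^2}-1\Bigr)
\le\min\bigl\{\theta^\top Q\theta,\ 2\nu\sqrt{\theta^\top Q\theta}\bigr\},
\]
with $\nu>0$. Since $\nabla F(q)=q+O(|q|^2)$, inequality \eqref{eq:local} with $\eps/2$ shows that $s(q)\le0$ on a neighborhood of $0$ in $\Delta$ that does not depend on $\nu$. Outside that neighborhood, $c-C$ is bounded away from zero. So for small $\nu$ we have $s\le0$ on all of $\Delta$. Now \eqref{eq:drift} and \eqref{eq:absorb} give
\begin{equation}\label{eq:upper}
\Lambda_t(S,q)\le r_t-(1-\eps)D(q,m),\qquad\text{where } r_t:=\alpha_t+K\sqrt L/\tau^2.
\end{equation}
By Lemma~\ref{lem:drift}(c), this also holds for $t\ge n$, where $\alpha_t=c/(2t)$. Lemma~\ref{lem:dual}(a) and \eqref{eq:sumalpha} yield
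\[
R_n\le\sum_{t<n}r_t=\frac c2\ln\frac nL-\frac12\tr(V_*\ln G)-\frac c2\ln(1-\eps)+o(1).
\]

\emph{Lower bound.} Assume $T=\reals^k$. Take the plus sign, $Q=(1+\eps)G$, and
\[
\psi(\theta)=\theta^\top Q\theta+MF^*(\theta)^2,
\]
with $M>0$. This is a regularizer, because $F^*$ is convex and nonnegative. Taylor's theorem gives $s\ge0$ on a neighborhood of $0$ that does not depend on $M$. For large $M$ we therefore have $s\ge0$ on all of $\Delta$.

We claim that $m\in\Delta$ if $M$ is large. For $t=0$ we have $m=0$. Suppose that $t\ge1$ and $m\notin\Delta$. Since $0$ is interior, $|\theta|\ge\kappa$. Equation \eqref{eq:stationary} can be written as
\[
m=\frac{n_0x_0+S}{n_0+t},\qquad n_0:=2Mw_tF^*(\theta)\ge0,\qquad x_0:=-\frac{Q\theta}{MF^*(\theta)}.
\]
Here $|x_0|\le K/M$, with $K$ independent of $M$. For large $M$ this gives $x_0\in\Delta$ and hence $m\in\Delta$, a contradiction.

We may thus choose $q=m$. By \eqref{eq:drift} and \eqref{eq:absorb}, $\Lambda_t(S,m)\ge\alpha_t-K\sqrt L/\tau^2$ for $t<n$. Lemma~\ref{lem:dual}(b) and \eqref{eq:sumalpha} yield
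\[
R_n\ge\frac c2\ln\frac nL-\frac12\tr(V_*\ln G)-\frac c2\ln(1+\eps)-o(1).
\]
Since $\eps$ was arbitrary, the theorem follows.
\end{proof}

\section{Building Blocks of the Proofs}\label{sec:blocks}

\subsection{Duality and Some Sums}

\begin{lemma}\label{lem:dual}
Let $U_t:t\Delta\to\reals$ be any functions, with drift $\Lambda_t$, and let $r_t$ be real numbers.
\begin{enumerate}
\item[(a)] If $\Lambda_t(S,q)\le r_t$ for all $t,S,q$, then one strategy guarantees, for all $n$ and all sequences,
\[
\sum_{t<n}\ell(q_t,x_{t+1})+U_n(S_n)\le U_0(0)+\sum_{t<n}r_t.
\]
\item[(b)] If for all $t<n$ and all $S$ some $q$ has $\Lambda_t(S,q)\ge r_t$, then for every strategy the reverse inequality holds on some sequence.
\item[(c)] For every $m\in\reals^k$ and every face of $\Delta$, including $\Delta$ itself, there is a $q$ in that face with $\ell(q,x)\le\ell(m,x)$ for all outcomes $x$ in the face.
\end{enumerate}
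\end{lemma}

\begin{proof}
For any $W:\mathcal X\to\reals$ we have
\[
\min_{q\in\Delta}\max_{x\in\mathcal X}\,[\ell(q,x)+W(x)]=\max_{q\in\Delta}\,[E_qW(X)-F(q)].
\]
The inequality $\ge$ holds because every forecast has expected loss at least $-F(q)$ under $q$. For the converse, extend $W$ to an affine function and let $q$ attain the maximum on the right. The derivative in the direction $x-q$ is nonpositive, so $W(x)-W(q)\le\nabla F(q)\cdot(x-q)$. This says that $\ell(q,x)+W(x)\le W(q)-F(q)$.

For (a) and (b), take $W(x)=U_{t+1}(S_t+x)-U_t(S_t)$ and sum over $t$. For (c), apply the identity on the face with $W=-\ell(m,\cdot)$. The right side is then $\max_q[-D(q,m)]\le0$.
\end{proof}

\begin{lemma}\label{lem:sums}
For fixed $b>0$, each of
\[
\sum_{t<n}\frac1{t+bL},\qquad 1+\sum_{t<n}\frac t{(t+bL)^2},\qquad\sum_{t<n}\frac1{t+2bw_t}
\]
equals $\ln(n/L)-\ln b+o(1)$.
\end{lemma}

\begin{proof}
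The first two follow by comparison with integrals. By \eqref{eq:weights}, the third differs from the first by $O\bigl(\sum_t(\sqrt L+\ln\tau)/\tau^2\bigr)=o(1)$.
\end{proof}

\subsection{Lemma~\ref{lem:drift}: The Drift of the Potential}

\begin{lemma}\label{lem:drift}
The maximizer $\theta$ in \eqref{eq:U} lies in a ball that depends only on $F$ and $\Delta$. Moreover:
\begin{enumerate}
\item[(a)] For all $t$, $U_{t+1}(S+x)-U_t(S)$ equals $\theta\cdot x+O(1/\tau)$ plus a bounded term that does not depend on $x$.
\item[(b)] For $t<n$, equation \eqref{eq:drift} holds.
\item[(c)] For $t\ge1$ and $m=S/t$, the drift of the functions $tF(S/t)$ is
\[
\frac{C(q)}{2t}-D(q,m)+O\Bigl(\frac1{t^2}+\frac{|q-m|}t\Bigr).
\]
\end{enumerate}
Condition~\ref{cond} is not needed here.
\end{lemma}

\begin{proof}
Let $\phi$ be the function maximized in \eqref{eq:U}. If $t=0$ then $\theta=0$. Otherwise $\phi(\theta)\ge\phi(0)=0$ gives $\kappa|\theta|^2\le F^*(\theta)\le\theta\cdot S/t\le K|\theta|$. So $\theta$ lies in a fixed ball. By \eqref{eq:weights}, on any fixed ball the matrix
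\[
A(\cdot):=-\nabla^2\phi=t\nabla^2F^*+w_t\nabla^2\psi
\]
lies between $\kappa\tau I$ and $K\tau I$ and has Lipschitz constant $O(\tau)$.

Now $U_{t+1}(S+x)$ is the maximum of $\phi+f$, where $f(y):=y\cdot x-F^*(y)+(w_t-w_{t+1})\psi(y)$. Since $|w_t-w_{t+1}|\le L/\tau\le1$, the function $f$ and its first two derivatives are bounded on fixed balls. By the strong concavity of $\phi$, the new maximizer is within $O(1/\tau)$ of $\theta$. For $|h|=O(1/\tau)$,
\[
(\phi+f)(\theta+h)=\phi(\theta)+f(\theta)+\nabla f(\theta)\cdot h-\tfrac12h^\top A(\theta)h+O(\tau^{-2}).
\]
The quadratic on the right is also maximized at a point $h=O(1/\tau)$. Therefore
\begin{equation}\label{eq:newton}
U_{t+1}(S+x)-U_t(S)=f(\theta)+\tfrac12\nabla f(\theta)^\top A(\theta)^{-1}\nabla f(\theta)+O(\tau^{-2}).
\end{equation}
This proves (a).

For (b), note that $\nabla f(\theta)=x-m+O(L|\theta|/\tau)$ and that $\theta\cdot q-F^*(\theta)-F(q)=-D(q,m)$. Put $W:=E_q(X-m)(X-m)^\top=V(q)+(q-m)(q-m)^\top$. Taking expectations in \eqref{eq:newton},
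\begin{equation}\label{eq:step}
\Lambda_t(S,q)=-D(q,m)+(w_t-w_{t+1})\psi(\theta)+\tfrac12\tr\bigl(A(\theta)^{-1}W\bigr)+O\Bigl(\frac{1+L|\theta|}{\tau^2}\Bigr).
\end{equation}
Because $\nabla^2F^*(\theta)^{-1}=H(m)$, we have
\[
A(\theta)^{-1}=\frac{H(m)}\tau+P(\theta),\qquad
P(\theta):=A(\theta)^{-1}\bigl(L\nabla^2F^*(\theta)-w_t\nabla^2\psi(\theta)\bigr)\frac{H(\nabla F^*(\theta))}\tau.
\]
Both the size and the Lipschitz constant of $P$ are $O(L/\tau^2)$. Furthermore $\tr(H(m)W)=C(q)+O(|q-m|)$ and $W=V(0)+O(|\theta|+|q-m|)$. Evaluating the last display at the origin gives $c/\tau+\tr(P(0)V(0))=2\alpha_t$. Hence
\[
\tr\bigl(A(\theta)^{-1}W\bigr)=2\alpha_t+\frac{C(q)-c}\tau+O\Bigl(\frac{L|\theta|}{\tau^2}+\frac{|q-m|}\tau\Bigr).
\]
Finally, $\psi(\theta)/(2\tau)=\psi(\nabla F(q))/(2\tau)+O(|q-m|/\tau)$. Substituting both expressions into \eqref{eq:step} gives \eqref{eq:drift}.

For (c), expand $F$ around $m=S/t$:
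\[
(t+1)F\Bigl(\frac{S+x}{t+1}\Bigr)-tF(m)=-\ell(m,x)+\frac{(x-m)^\top H(m)(x-m)}{2t}+O(t^{-2}).
\]
Then take expectations as before.
\end{proof}

\subsection{Results about I.I.D.\ Data}

We repeatedly use that, for $m$ in a bounded set,
\begin{equation}\label{eq:taylor}
2D(p,m)=(m-p)^\top H(p)(m-p)+O(|m-p|^3),
\end{equation}
and that $E_p|S_t-tp|^3=O(t^{3/2})$. The next lemma restates the two theorems of \cite{GR05} in our setting. It does not need Condition~\ref{cond}.

\begin{lemma}\label{lem:plugin}
Fix $n_0>0$ and $x_0\in\Delta$. Uniformly in $p$, the plug-in rule $q_t=(n_0x_0+S_t)/(n_0+t)$ has redundancy $\frac12C(p)\ln n+O(1)$. For every strategy, the expected regret exceeds the redundancy by $\frac12C(p)+O(n^{-1/2})$.
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, $E_pD(p,q_t)=C(p)/(2t)+O(t^{-3/2})$ for $t\ge1$. The difference in the second claim is $n\,E_p[F(S_n/n)-F(p)]$, and the claim follows by expanding $F$ around $p$.
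\end{proof}

\begin{lemma}\label{lem:bayes}
Assume $T=\reals^k$. Let $Y$ have density $g^2$, where $g$ is smooth with compact support, and let $\mathcal I:=4\int\nabla g\,\nabla g^\top$ be its Fisher information. Let $p=Y/\sqrt L$, and given $p$ let the data be i.i.d.\ with mean $p$. Then, uniformly over strategies,
\[
2\sum_{t<n}ED(p,q_t)\ge c\ln\frac nL-\tr\bigl(V_*\ln(V_*^{1/2}\mathcal IV_*^{1/2})\bigr)-E[Y^\top GY]-o(1).
\]
\end{lemma}

\begin{proof}
The posterior mean $m_t$ of $p$ minimizes $ED(p,q_t)$. By Jensen's inequality, $\|m_t-p\|_3\le2\|\tilde p-p\|_3$ for any estimator $\tilde p$ based on the first $t$ outcomes. Take $\tilde p=0$ for $t\le L$ and $\tilde p=S_t/t$ otherwise. This gives $E|m_t-p|^3=O(\tau^{-3/2})$, so the remainders in \eqref{eq:taylor} sum to $o(1)$.

Fix $t$ and put $B(p):=(tV(p)^{-1}+L\mathcal I)^{-1}$. Near $0$, $B$ and its derivatives are $O(1/\tau)$. Let $u$ and $v$ be the gradients in $p$ of the log prior density and of the log likelihood. Then
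\[
E[uu^\top]=L\mathcal I,\qquad E[v\mid p]=0,\qquad E[vv^\top\mid p]=tV(p)^{-1}.
\]
Let $\xi:=HB(u+v)+\operatorname{div}(HB)$, where the divergence is taken row by row and all matrices are evaluated at $p$. Integration by parts in $p$ gives $E[(m_t-p)\cdot\xi]=E\tr(HB)$. Expanding $E|H^{1/2}(m_t-p)-H^{-1/2}\xi|^2\ge0$, we obtain
\[
E[(m_t-p)^\top H(m_t-p)]\ge2E\tr(HB)-E[\xi^\top H^{-1}\xi].
\]
In the last expectation, the terms that contain $\operatorname{div}(HB)$ contribute $O(\sqrt L/\tau^2)$. On the support of the prior, $BHB$ varies by $O(L^{-1/2}\tau^{-2})$. So replacing $uu^\top$ by $L\mathcal I$ also costs $O(\sqrt L/\tau^2)$. Thus
\[
E[\xi^\top H^{-1}\xi]=E\tr\bigl(BHB(tV^{-1}+L\mathcal I)\bigr)+O(\sqrt L/\tau^2)=E\tr(HB)+O(\sqrt L/\tau^2).
\]
It follows that $2\sum_{t<n}ED(p,q_t)\ge\sum_{t<n}E\tr(HB)-o(1)$.

Now $B-V/\tau=LB(V^{-1}-\mathcal I)V/\tau$ has Lipschitz constant and size $O(L/\tau^2)$. Since $|p|=O(L^{-1/2})$,
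\[
\tr(HB)=\tr\bigl(V_*(tI+LV_*^{1/2}\mathcal IV_*^{1/2})^{-1}\bigr)+\frac{C(p)-c}\tau+O(\sqrt L/\tau^2).
\]
Sum the first term by Lemma~\ref{lem:sums}. For the second, use $C(p)-c=-Y^\top GY/L+o(1/L)$ and $\sum_{t<n}1/\tau=(1+o(1))L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:iid}}\label{sec:proofiid}

The objective in \eqref{eq:beta} tends to $-\infty$ when an eigenvalue of $\Omega$ tends to $0$ or $\infty$, so it has a maximizer $\Omega$. The integral formula for the derivative of the matrix logarithm gives the stationarity condition
\begin{equation}\label{eq:foc}
\int_0^\infty(\Omega+rI)^{-1}V_*(\Omega+rI)^{-1}\,dr=\Gamma.
\end{equation}
Multiplying by $\Omega$ and taking traces gives $\tr(\Gamma\Omega)=c$. Hence $\beta=\tr(V_*\ln\Omega)$. We abbreviate the claimed value of $\bar R_n$ to
\[
\Phi_n:=\tfrac12\bigl(c\ln(n/L)+\beta-c\bigr).
\]

\paragraph{Lower Bound}
Let $\Sigma:=V_*^{1/2}\Omega V_*^{1/2}$. Smoothly truncate the square root of the $N(0,\Sigma)$ density and renormalize. This gives functions $g$ for which $\mathcal I$ is arbitrarily close to $\Sigma^{-1}$ and $E[Y^\top GY]$ is arbitrarily close to $\tr(G\Sigma)=c$. Lemma~\ref{lem:bayes} then gives $\bar R_n\ge\Phi_n-o(1)$. Under each of these priors $C(p)\to c$ uniformly, so Lemma~\ref{lem:plugin} gives $\hat R_n\ge\Phi_n+c/2-o(1)$.

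\paragraph{Upper Bound}
By Lemma~\ref{lem:plugin}, $\hat R_n\le\bar R_n+c/2+o(1)$. So it suffices to show that $\bar R_n\le\Phi_n+o(1)$. Fix $\eps\in(0,\frac12)$ and put $L':=(1-\eps)L$. Let $N$ equal $L'V_*^{1/2}\Omega^{-1}V_*^{-1/2}$ on $T$ and $L'I$ on $T^\perp$. Consider
\[
m_t:=(tI+N)^{-1}S_t,
\]
which is the plug-in rule with fake outcome $p^*$ and a matrix in place of $n_0$. By Lemma~\ref{lem:dual}(c), some strategy has redundancy at most $\sum_{t<n}E_pD(p,m_t)$ for every $p$. We call it the \emph{shrinkage strategy}.

We have $(tI+N)^{-1}=I/\tau+O(L/\tau^2)$. So $m_t$ is bounded, and its bias $b_t:=-(tI+N)^{-1}Np$ is $O(L|p|/\tau)$. It follows that $E_p|m_t-p|^3=O(\tau^{-3/2}+L^3|p|^3/\tau^3)$, and the remainders in \eqref{eq:taylor} sum to $O(L^{-1/2}+L|p|^3)$.

For the bias, note that $(tI+N)^{-1}N=V_*^{1/2}(I+(t/L')\Omega)^{-1}V_*^{-1/2}$ on $T$. Substituting $r=L'/t$ and using \eqref{eq:foc}, we find that $\int_0^\infty|b_t|^2dt=L'p^\top Gp$ for $p\in T$. For $p\in T^\perp$ the integral is $L'|p|^2$. Both subspaces are invariant under $N$, so
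\[
\sum_{t<n}b_t^\top H(p)b_t\le L'p^\top\bar Gp+O(|p|^2+L|p|^3).
\]

For the variance, note that the linear map $W\mapsto t(tI+N)^{-1}W(tI+N^\top)^{-1}$ differs from $W\mapsto W/\tau$ by a map of norm $O(L/\tau^2)$. Therefore
\[
\tr\bigl(H(p)\cov_p(m_t)\bigr)=t\tr\bigl(V_*(tI+L'\Omega^{-1})^{-2}\bigr)+\frac{C(p)-c}\tau+O\Bigl(\frac{L|p|}{\tau^2}\Bigr).
\]
By Lemma~\ref{lem:sums}, the first term sums to $2\Phi_n'+o(1)$, where $\Phi'_n:=\Phi_n-\frac c2\ln(1-\eps)$. Altogether, the redundancy of the shrinkage strategy is at most
\[
\Phi_n'+o(1)+\frac12\Bigl[(C(p)-c)\sum_{t<n}\frac1\tau+(1-\eps)L\,p^\top\bar Gp\Bigr]+O(|p|+L|p|^3).
\]
This is $O(L)$ for all $p$. By \eqref{eq:local} with $\eps/4$, there is a $\delta>0$ such that for $|p|\le2\delta$ and large $n$ it is at most
\begin{equation}\label{eq:near}
\Phi_n'+o(1)-\kappa L|p|^2+K|p|.
\end{equation}

To deal with the other values of $p$ we add a test. Forecast $0$ in the first $t_0:=\lceil\sqrt L\rceil$ rounds, at a cost of $O(\sqrt L|p|^2)$. If $|S_{t_0}/t_0|\le\delta$, start the shrinkage strategy afresh on the remaining data. Otherwise start the plug-in rule with $n_0=1$ and $x_0=0$. The remaining data are independent of the test. Since $D\ge0$, each branch costs no more than it would over $n$ rounds.

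If $|p|\le2\delta$, the first branch together with the test costs at most $\Phi'_n+o(1)$, by \eqref{eq:near}. If $|p|\ge\delta/2$, the second branch together with the test costs at most $(\frac c2-\kappa)L+O(\sqrt L)$, by Lemma~\ref{lem:plugin}. This is less than $\Phi'_n$ for large $n$. Outside its range, each branch costs $O(L)$, and by Hoeffding's inequality it is chosen with probability at most $Ke^{-\kappa\sqrt L}$. Thus $\bar R_n\le\Phi'_n+o(1)$. Since $\eps$ was arbitrary, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:horizon}}\label{sec:proofhorizon}

Fix a small $\eps>0$. Let $n_j:=\lceil\exp(4^j)\rceil$ and $L_j:=\ln n_j$. Note that $\ln\ln\ln n_j=\ln j+O(1)$.

\paragraph{Lower Bound}
Assume $T=\reals^k$, and let $v$ be a unit eigenvector of $V_*$ with eigenvalue $\gamma$. Let $Y$ be as in Lemma~\ref{lem:bayes}, with $|Y-v|\le\eps$. For large $J$, draw $j$ uniformly from $\{J+1,\ldots,2J\}$, independently of $Y$. Put $p=Y/\sqrt{L_j}$ and draw i.i.d.\ data with mean $p$. Define
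\[
m_t^j:=E[p\mid j,X_1,\ldots,X_t],\qquad\bar m_t:=E[p\mid X_1,\ldots,X_t].
\]
These are also the conditional distributions of $X_{t+1}$. For any strategy $\strat$,
\[
E[D(p,q_t)\mid j]=E[D(p,m_t^j)\mid j]+E[D(m_t^j,q_t)\mid j].
\]
Sum this over $t<n_j$. The left side is at most $R_{n_j}(\strat)$. The first sum on the right is at least $R_{n_j}-O(1)$, by Lemma~\ref{lem:bayes} and Theorem~\ref{thm:main}. In the second sum, keep only the terms with $t<n_J$ and average over $j$. Since $\bar m_t$ minimizes $ED(m_t^j,q_t)$, we obtain
\begin{equation}\label{eq:price}
E\bigl[R_{n_j}(\strat)-R_{n_j}\bigr]\ge\sum_{t<n_J}ED(m_t^j,\bar m_t)-O(1).
\end{equation}

We compare the right side with a mutual information. All points involved are within $O(2^{-J})$ of $0$. For two such points $y,y'$ with difference $z$, as $J\to\infty$,
\[
D(y,y')=(\tfrac12+o(1))|z|^2,\qquad \mathrm{KL}(y\|y')=(\tfrac12+o(1))\,z^\top V_*^{-1}z.
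\]
Always $|\sqrt{L_j}\,m_t^j-v|\le\eps$, and $L_{j+1}/L_j\to4$. So for $i\ne j$, the difference $z=m_t^i-m_t^j$ is a multiple of a vector within $O(\eps)$ of $v$. It therefore satisfies $|z|^2\ge(\gamma-O(\eps))z^\top V_*^{-1}z$. Given the data, the covariance matrix of $m_t^j$ is half the second moment matrix of $m_t^i-m_t^j$, where $i$ and $j$ are independent draws from the posterior. Hence
\[
ED(m_t^j,\bar m_t)\ge(\gamma-O(\eps)-o(1))\,E\,\mathrm{KL}(m_t^j\|\bar m_t).
\]
By the chain rule, the expected KL divergences for $t<n_J$ sum to the mutual information between $j$ and the first $n_J$ outcomes. The ranges of $p$ for different $j$ are at least $\kappa4^{-J}$ apart, and $n_J\ge\exp(4^J)$. By Chebyshev's inequality, the sample mean identifies $j$ with probability tending to one. By Fano's inequality, the mutual information is $(1-o(1))\ln J$.

So by \eqref{eq:price}, for every large $J$ some $j\in(J,2J]$ satisfies
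\[
R_{n_j}(\strat)-R_{n_j}\ge(\gamma-O(\eps)-o(1))\ln\ln\ln n_j.
\]
Letting $\eps\to0$ gives the lower bound.

\paragraph{Upper Bound}
Take the regularizer and the sign from the upper bound in Section~\ref{sec:proof}. A superscript $j$ marks the quantities that belong to horizon $n_j$, where $j\ge j_0$ and $j_0$ is large. Inequality \eqref{eq:upper} holds for all $t\ge0$, with constants independent of $j$. Put $B_t^j:=\sum_{i<t}r_i^j$. Then $0\le r_t^j\le K/(t+1)$, and by \eqref{eq:sumalpha},
\[
B_t^j=\tfrac c2\ln(t/L_j)+O(1)\qquad(t\ge n_j).
\]
Let $\eta:=(1-2\eps)/\gamma$ and define the convex functions
\begin{equation}\label{eq:mix}
\bar U_t(S):=\frac1\eta\ln\sum_{j\ge j_0}j^{-1-\eps}\exp\bigl(\eta(U_t^j(S)-B_t^j)\bigr).
\end{equation}
We claim that their drift satisfies
\begin{equation}\label{eq:claim}
\bar\Lambda_t(S,q)\le K(t+1)^{-3/2}.
\end{equation}
Granting this, Lemma~\ref{lem:dual}(a) provides one strategy whose total loss is at most $-\bar U_n(S_n)+O(1)$ for all $n$. In \eqref{eq:mix}, keep only the term with $n_j\le n<n_{j+1}$. For that term $U_n^j(S)=nF(S/n)$ and $L_j\ge\kappa\ln n$. This gives
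\[
R_n(\strat)\le\frac c2\ln\frac n{\ln n}+\frac{1+\eps}{1-2\eps}\,\gamma\ln\ln\ln n+O(1),
\]
which together with Theorem~\ref{thm:main} proves the upper bound.

It remains to prove \eqref{eq:claim}. Fix $t$, $S$ and $q$. Let $\pi_j$ be the terms of the sum in \eqref{eq:mix}, normalized to add up to one, and put
\[
Z_j(x):=U^j_{t+1}(S+x)-U^j_t(S)-r_t^j+\ell(q,x).
\]
Then $\bar\Lambda_t=\eta^{-1}E_q\ln\sum_j\pi_je^{\eta Z_j(X)}$. By \eqref{eq:upper} and Lemma~\ref{lem:drift}(a), the $Z_j$ are uniformly bounded, and
\begin{equation}\label{eq:Z}
E_qZ_j\le-(1-\eps)D(q,m^j),\qquad
Z_j(x)-E_qZ_j=(\theta^j-\nabla F(q))\cdot(x-q)+O\Bigl(\frac1{t+1}\Bigr).
\end{equation}
In particular $\bar\Lambda_t$ is bounded, so we may assume that $t$ is large. Put $p:=S/t$. By \eqref{eq:U},
\[
tF(p)-U_t^j(S)=tD(p,m^j)+w_t^j\psi(\theta^j).
\]
Call $j$ \emph{typical} if this quantity is at most $t^{1/4}$. For $j=j_0$ it is zero, since $t\ge n_{j_0}$. Comparison with that term shows that the atypical indices have total weight at most $Kt^K\exp(-\eta t^{1/4})$. Discarding them and renormalizing changes $\bar\Lambda_t$ by $O(t^{-2})$. From now on $j$ ranges over the typical indices. For these,
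\[
\zeta:=\sup_j|m^j-p|=O(t^{-3/8}).
\]
Fix a small $\delta>0$. We distinguish three cases.

\emph{Case 1: $|p|\le\delta$ and $|q|\le2\delta$.} For large $t$ we also have $|m^j|\le2\delta$. In this region $H=I+O(\delta)$ and $V(q)\preceq(\gamma+O(\delta))I$. By \eqref{eq:Z}, $|Z_j-E_qZ_j|=O(\delta)$, and
\[
E_qZ_j\le-\tfrac12(1-\eps-O(\delta))|q-m^j|^2,\qquad
\var_qZ_j\le(\gamma+O(\delta))|q-m^j|^2+O(t^{-2}).
\]
Here only the constant in $O(t^{-2})$ depends on $\delta$. Since $\eta\gamma=1-2\eps$, for small enough $\delta$ we get
\[
\ln E_qe^{\eta Z_j}\le\eta E_qZ_j+\tfrac12\eta^2(1+O(\delta))\var_qZ_j\le O(t^{-2}).
\]
Jensen's inequality now gives $\bar\Lambda_t\le O(t^{-2})$.

For the other two cases, write
\[
Z_j(x)=E_qZ_j+(\nabla F(p)-\nabla F(q))\cdot(x-q)+Y_j(x).
\]
By \eqref{eq:Z}, $Y_j$ has mean zero and is $O(\zeta+1/t)$. The middle term has mean zero and does not depend on $j$, so it drops out of $\bar\Lambda_t$. Applying Jensen's inequality to what remains,
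\begin{equation}\label{eq:crude}
\bar\Lambda_t\le\sup_jE_qZ_j+O(\zeta^2+t^{-2}).
\end{equation}

\emph{Case 2: $|p|\le\delta$ and $|q|>2\delta$.} For large $t$ we have $|q-m^j|\ge\delta/2$ and thus $E_qZ_j\le-\kappa\delta^2$. The right side of \eqref{eq:crude} is then negative for large $t$.

\emph{Case 3: $|p|>\delta$.} For large $t$ we have $\psi(\theta^j)\ge\kappa\delta^2$. Since $j$ is typical, $w_t^j=O(t^{1/4})$. By \eqref{eq:stationary}, $\zeta=O(t^{-3/4})$. As $E_qZ_j\le0$, inequality \eqref{eq:crude} gives $\bar\Lambda_t\le O(t^{-3/2})$.

This proves \eqref{eq:claim} and the theorem. \qed

\section{Conclusion and Future Work}

For a generic smooth scoring rule, the behavior of the variance ratio at its maximum determines three things:
\begin{enumerate}
\item the minimax regret on individual sequences, up to $o(1)$ (Theorem~\ref{thm:main});
\item the minimax redundancy and expected regret on i.i.d.\ sources, up to $o(1)$ (Theorem~\ref{thm:iid});
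\item the leading term of the price of an unknown horizon (Theorem~\ref{thm:horizon}).
\end{enumerate}
When the maximum is degenerate or not unique, we have determined only the leading term of the regret. Our results do not cover rules whose Hessian is singular or unbounded at the boundary of the simplex. An extension to these cases might give one formula that contains both Theorem~\ref{thm:main} and the classical expansion for log loss.

\end{document}
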